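# A nearly linear reduction from semidefinite programming to the Lovász theta problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We convert any trace-normalized semidefinite system with integer data into the Lovász theta problem of an unweighted graph with $O(\sqrt{s\log s})$ vertices. Here $s$ is the square of the matrix order plus the total bit length of the nonzero coefficients. The conversion takes nearly linear time and loses accuracy only polynomially. Hence, for $a\ge2$ and up to logarithmic factors, theta problems on $N$ vertices can be solved to high accuracy in time $N^a$ if and only if all such semidefinite programs can be solved in time $s^{a/2}$. With Schrijver's variant of theta, the same holds for programs that also have nonnegative variables. We apply the construction to the boundary point method, with normalized data, zero start and a nonincreasing parameter $t\le10$. It needs doubly exponentially many iterations on certain graphs whose theta problem has a unique solution, of rank one.

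**Key words:** semidefinite programming, Lovász theta number, fine-grained complexity, boundary point method

## 1 Introduction

### 1.1 Motivations

For a graph $G$ on $N$ vertices, the theta number [Lov79] is

$$\vartheta(G)=\max_{Y\in T(G)}\langle J,Y\rangle,\qquad T(G)=\{Y\succeq0:\ \operatorname{tr}Y=1,\ Y_{vw}=0\text{ for }vw\in E(G)\},\tag{1}$$

where $J$ is the all-ones matrix. Schrijver's number $\vartheta'(G)$ [Sch79] is the maximum over the set $T'(G)$ of entrywise nonnegative matrices in $T(G)$.

These problems are standard tests for solvers of semidefinite programs (SDPs) with matrix order $n$ and about $n^2$ constraints; see [PRW06], [MPRW09], [TT26]. In this regime the expensive step is linear algebra on the constraints. Interior-point methods solve a new system of order about $n^2$ at every iteration. The regularization methods of Malick, Povh, Rendl and Wiegele [MPRW09] factor only the fixed matrix $\mathcal{AA}^*$ of the constraint operator $\mathcal A$, but even this factorization limits their random experiments. For (1) the matrix $\mathcal{AA}^*$ is diagonal, and their method reaches millions of constraints.

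One may therefore hope that the theta problem is intrinsically easier than a general sparse SDP of the same dimensions. We show that, in the worst case and at high accuracy, it is not.

The closest results that we know concern linear problems. Itai [Ita78] reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang [DKZ22] made the reduction nearly linear and stable under approximation. Related theorems hold for structured linear systems [KZ17] and three-way transportation problems [DO06]. On the algorithmic side, the general solvers of [HJS+22] and [SZ26] have running-time exponent $9/2+o(1)$ for about $n^2$ constraints; see the comparison in [SZ26].

A reduction that spends a few vertices on each nonzero coefficient would turn an SDP of order $n$ into one of order $n^2$, and would say little about this exponent. We need to store the constraints in the *edges*, with each vertex serving many constraints. Our results are as follows.

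* A normalized integer system of size $s$ is encoded in a graph with $O(\sqrt{s\log s})$ vertices (Theorem 1.1). For order $n$ and $O(n^2)$ bounded nonzero coefficients, this is $O(n\sqrt{\log n})$. The count is optimal for our way of recovering solutions (Proposition 4.3).
* The theta problem and general normalized SDP have the same high-accuracy exponent (Theorem 4.1). An exponent below $4$ for $\vartheta$ would give a subquadratic solver for sparse linear systems with polynomially bounded entries and condition number. For $\vartheta'$ it would give one for polynomially bounded sparse linear programs (Corollary 4.2).
* The authors of [MPRW09] observed very slow convergence on Sanchis graphs, and suspected the rank-one solutions. For the boundary point method with their normalization, zero start and nonincreasing $t\le10$, we prove a doubly exponential lower bound on graphs with the same planted structure (Theorem 5.2).

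Section 2 places the linear equations in a small array. Section 3 turns the array into a graph and proves the main theorem. Section 4 draws the consequences for complexity, and Section 5 treats the boundary point method.

### 1.2 The main theorem

Running times count arithmetic operations. The notation $\widetilde O$ hides factors polylogarithmic in the size and in the inverse accuracy. Constants in $O(\cdot)$ are absolute, logarithms are binary, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

We consider systems

$$x=(X,\xi)\in\mathcal S_n^+\times\mathbb R_+^\ell,\qquad f_i(x):=\langle A_i,X\rangle+a_i^\top\xi-b_i=0\quad(1\le i\le m),\tag{2}$$

with $n\ge1$, $\ell\ge0$, integer data and nonzero $f_i$. The first equation is always the normalization

$$f_1(x)=\operatorname{tr}X+\textstyle\sum_j\xi_j-1.$$

A system with a known bound on its solutions takes this form after scaling and adding a diagonal slack entry. Let $\Delta$ be the set of $x\in\mathcal S_n^+\times\mathbb R^\ell_+$ with $f_1(x)=0$.

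The *size* $s$ is $n^2$ plus the total number of binary digits of the nonzero coefficients. If $H_i$ is the largest absolute value of a coefficient of $f_i$, including $b_i$, we put

$$\operatorname{res}(x)=\max_i|f_i(x)|/H_i.$$

**Theorem 1.1** (Reduction). *From (2) one can compute in time $\widetilde O(s)$ a graph $G$ on $N=O(\sqrt{s\log s})$ vertices, a partition of its vertices into $k$ cliques, and a linear map $\Pi:\mathcal S_N\to\mathcal S_n\times\mathbb R^\ell$. Each coordinate of $\Pi Y$ depends on at most four entries of $Y$. The gap $\gamma(Y)=k-\langle J,Y\rangle$ is nonnegative on $T(G)$, and the following hold.*

*(a) Let $Y\in T(G)$ and $(X,\xi)=\Pi Y$. Then $X\succeq0$, and $\xi\ge0$ if $Y\in T'(G)$. If $\gamma(Y)\le1$, then*
$$\operatorname{res}(\Pi Y)=O\big(s^4\sqrt{\gamma(Y)}\big).$$

*(b) For every $x\in\Delta$ there is $Y\in T'(G)$ with $\gamma(Y)=O(\operatorname{res}(x))$, and with $\Pi Y=x$ if $x$ solves (2).*

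Thus the solution set of (2) is the image of $\{Y\in T'(G):\langle J,Y\rangle=k\}$. When $\ell=0$, the same is true with $T(G)$.

We will use one elementary estimate several times.

**Lemma 1.2** (Rounding). *Let $Y_0\succeq0$ be nonzero. Let $E$ be symmetric with zero diagonal, such that $Y_0-E$ vanishes on the edges of $G$. Suppose that $|\operatorname{tr}Y_0-1|$ and the spectral norm of $E$ are at most $\lambda$. Then $Y_1=Y_0-E+\lambda I$ and $Y=Y_1/\operatorname{tr}Y_1$ satisfy*
$$Y\in T(G),\qquad\|Y-Y_0\|\le4N\lambda.$$
*If $Y_0-E$ is entrywise nonnegative, then $Y\in T'(G)$.*

*Proof.* We have $Y_1\succeq Y_0$ and $\|Y_1-Y_0\|\le2\sqrt N\lambda$. Also $\|Y-Y_1\|=|\operatorname{tr}Y_1-1|\,\|Y\|\le(N+1)\lambda$. □

## 2 Encoding: from equations to an array

### 2.1 Additions

An *addition* is an equation $z=z'+z''$ between three variables, not necessarily distinct. Replacing integer coefficients by additions is classical; see [Ita78], [DO06], [DKZ22]. We need a version in which all values are small and nonnegative.

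Let $P=\{0\}\cup\{i^+,i^-:1\le i\le n\}$, and let $D$ be the least integer with $2^D\ge8s$. The *input variables* are $y_{\alpha\alpha'}$ for $\alpha,\alpha'\in P$, and $\zeta_1,\dots,\zeta_\ell$. Given $\tau>0$, put $\tau'=2^{-D}\tau$. Input values with $y$ symmetric define $x=(X,\xi)$ by

$$\tau'X_{ij}=y_{i^+j^+}-y_{i^+j^-}-y_{i^-j^+}+y_{i^-j^-},\qquad\tau'\xi=\zeta.\tag{3}$$

**Lemma 2.1** (Additions). *In time $\widetilde O(s)$ one can write $O(s)$ additions, independent of $\tau$, in the input variables and $O(s)$ auxiliary variables, with the following properties.*

*(i) If $|y_{00}-\tau|\le\delta$ and all additions hold within $\delta$, then $\operatorname{res}(x)=O(s\delta/\tau')$.*

*(ii) If $y_{00}=\tau$ and all other inputs lie in $[0,\tau']$, then some auxiliary values in $[0,\tau]$ satisfy all additions within $2\tau'\operatorname{res}(x)$.*

*Proof.* Introduce a variable $o$ with $o=o+o$. Put $\kappa_0=y_{00}$, and impose $\kappa_{j-1}=\kappa_j+\kappa_j$ for $1\le j\le D$.

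In $f_i$, replace $X$ and $\xi$ by the right-hand sides of (3), and replace $b_i$ by $b_i\kappa_D$. This gives a linear form
$$F_i^+-F_i^-=\tau'f_i(x)-b_i(\kappa_D-\tau'),$$
where $F_i^\pm$ have positive integer coefficients at most $H_i$. Together, the coefficients of all these forms have at most $4s$ binary digits.

Let $B_i$ be the number of digits of $H_i$. We evaluate $2^{1-B_i}F_i^\pm$ by Horner's rule. Start from $o$ and go through the digit positions $0,\dots,B_i-1$. At each position except the first, halve the current value. At every position, then add one at a time the variables whose coefficient has a one there. Each step defines a new variable through one addition. Finally, link the two results $z^\pm$ by the *test* $z^+=z^-+o$. There are $O(s)$ additions in total.

In case (i), we have $|o|\le\delta$ and, by induction, $|\kappa_j-2^{-j}\tau|\le\delta$. Each step of Horner's rule increases the error by at most $\delta$. Hence $|F_i^+-F_i^-|=O(s\delta H_i)$, which proves (i).

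In case (ii), satisfy all additions other than the tests exactly. The values in Horner's rule are nonnegative and at most $2\cdot4s\tau'\le\tau$. The error in the $i$th test is $2^{1-B_i}\tau'|f_i(x)|\le2\tau'\operatorname{res}(x)$. □

### 2.2 Comparisons of lines

We call the rows and columns of an array $M$ its *lines*. If lines $v$ and $w$ cross, we write $M_{vw}=M_{wv}$ for their common entry.

A *comparison* is a triple $(S,S',W)$. Here $S$ and $S'$ are disjoint sets of parallel lines, with $|S|=1$ and $1\le|S'|\le2$, and $W$ is a set of lines crossing them. The comparison stands for the equations

$$\sum_{v\in S}M_{vw}=\sum_{v\in S'}M_{vw}\qquad(w\in W).\tag{4}$$

We say that it *compares* the lines of $S\cup S'$. In Section 3 a comparison will cost a bounded number of vertices, however large $W$ is. We therefore want to group all additions into few comparisons.

**Lemma 2.2** (Layout). *In time $\widetilde O(s)$ one can construct an array with $O(\sqrt{s\log s})$ lines, a labelling of its cells that uses every variable of Lemma 2.1, and a list of comparisons, such that:*

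*(i) Every line is compared at least once and at most $13$ times.*

*(ii) There are distinct* port lines *$\operatorname{row}(\alpha)$ and $\operatorname{col}(\alpha)$, for $\alpha\in P$, such that the cell $(\operatorname{row}(\alpha),\operatorname{col}(\alpha'))$ has label $y_{\alpha\alpha'}$. No comparison compares two port lines.*

*(iii) When entries are replaced by labels, the equations (4) become the additions of Lemma 2.1, together with identities $z=z$.*

*(iv) If a real array satisfies all equations (4) within $\delta$, then entries with the same label differ by $O(\delta s\log s)$.*

We use the following form of the Beneš network [Ben65], [Wak68]. Every permutation of $\{0,1\}^e$ is a composition $\pi_{2e-1}\circ\dots\circ\pi_1$, where the permutation $\pi_r$ changes no bit other than bit $\beta_r$, and
$$(\beta_1,\dots,\beta_{2e-1})=(0,1,\dots,e-1,\dots,1,0).$$
The factors can be found in time $O(e2^e)$. Routing networks play a similar role in short probabilistically checkable proofs [PS94].

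*Proof.* **The base block.** Let $d\ge3$ be minimal such that $2^{d-1}\ge|P|$ and $2^{2d-3}$ is at least the number of additions. Then $2^{2d}=O(s)$. Consider a block with rows and columns numbered $0,\dots,2^d-1$.

Identify $P$ with a set of indices below $2^{d-1}$, and label $(\alpha,\alpha')$ by $y_{\alpha\alpha'}$. Give each addition $z=z'+z''$ its own three cells $(i,4j)$, $(i,4j+1)$, $(i,4j+2)$, with $4j\ge2^{d-1}$, and label them $z,z',z''$. Impose the addition on these cells. All additions with the same $j$ form one comparison. Label the remaining cells by $o$.

Let $\pi$ be a permutation of the block whose cycles are the classes of equally labelled cells. It remains to equate the entries in cells $c$ and $\pi(c)$.

**The layers.** Regard a cell as a string of $2d$ bits, with bits $0,\dots,d-1$ giving its row. Factor $\pi$ as above, with $e=2d$. Let $h$ be minimal with $L:=2h(h+1)\ge4d-1$. Put $\pi_r=\mathrm{id}$ and $\beta_r=0$ for $4d-1<r\le L$, and put $\beta_0=0$. Then $\beta_L=0$ and $|\beta_r-\beta_{r-1}|\le1$.

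The full array consists of blocks of order $2^d$, indexed by $\mathbb Z_{2h}\times\mathbb Z_{2h+2}$. The base block is $(0,0)$. The number of lines is $(4h+2)2^d=O(\sqrt{s\log s})$.

We have $L=\operatorname{lcm}(2h,2h+2)$. As $r$ runs from $1$ to $L$, the pairs $(r,r)$ therefore list once each block with even coordinate sum. The pairs $(r,r-1)$ list once each block with odd coordinate sum.

**The paths.** Let $\rho$ be the cyclic shift of $d$-bit strings that moves bit $j$ to position $j-1$ modulo $d$. For a base cell $c$, put $c_0=c$ and $c_r=\pi_r(c_{r-1})$. Let $(i_r,j_r)$ be obtained by applying $\rho^{\beta_r}$ to both coordinates of $c_r$. For $r=1,\dots,L$, the path of $c$ makes the two moves

$$(i_{r-1},j_{r-1})\text{ in block }(r-1,r-1)\ \to\ (i_r,j_{r-1})\text{ in block }(r,r-1)\ \to\ (i_r,j_r)\text{ in block }(r,r).$$

The first move stays in a column and the second stays in a row. The path ends at $\pi(c)$ in the base block.

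Every cell outside the base block lies on exactly one path. This is clear for the blocks $(r,r)$. For the other blocks, if $\beta_r<d$ then $j_r$ is a fixed shift of $j_{r-1}$, so $(i_r,j_{r-1})$ determines $c_r$. If $\beta_r\ge d$, it determines $c_{r-1}$ in the same way.

Give the cells on the path of $c$ the label of $c$, and equate the two entries in each move. This proves (iii). Two equally labelled cells are joined by at most $2L\,2^{2d}$ moves, which proves (iv).

Group the moves with the same ordered pair of parallel lines into one comparison. The shift $\rho^{\beta_r}$ brings the only bit that $\pi_r$ may change to position $0$. Hence $i_r$ is one of $\rho^{-1}i_{r-1}$, $i_{r-1}$, $\rho i_{r-1}$, possibly with bit $0$ flipped. The same holds for $j_r$. Each line thus has between one and six successors and at most six predecessors. It also belongs to at most one comparison of the base block. This proves (i).

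The port lines are the lines of the base block with index in $P$. A move compares lines in different block rows or block columns. An addition compares columns with index at least $2^{d-1}$. This proves (ii). □

## 3 Encoding: from the array to a graph

We use the description of theta by orthogonal decompositions of a single unit vector, which is familiar from the study of quantum contextuality [AFLS15]. Each line will be a vector, and each entry of the array will be an inner product.

### 3.1 Construction

Let $Q$ be the sum of the number of lines, the number of comparisons in Lemma 2.2, and $2|P|$. Then $Q=O(\sqrt{s\log s})$. Fix
$$q=2^{12}Q,\qquad\tau=1/q,\qquad\tau'=2^{-D}\tau.$$

The *base vertices* are the lines, the *ports* $p_\alpha$ for $\alpha\in P$, and the *source vertices* $\sigma_1,\dots,\sigma_q,\sigma'_1,\sigma'_2,\sigma'_3$. They are distinct, except that $\sigma_1=p_0$. We now allow comparisons $(S,S',W)$ of arbitrary base vertices, and take:

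* (C1) the comparisons of Lemma 2.2;
* (C2) $(\{p_\alpha\},\{\operatorname{row}(\alpha)\},\{\text{all ports}\})$ for $\alpha\in P$;
* (C3) $(\{p_\alpha\},\{\operatorname{col}(\alpha)\},\{\text{all port rows}\})$ for $\alpha\in P$;
* (C4) $(\{\sigma_1\},\{\sigma_i\},\{\sigma'_j\})$ for $2\le i\le q$ and $1\le j\le3$.

Types (C2) and (C3) will copy the Gram matrix of the ports into the array. Type (C4) will fix the scale.

For each comparison $g=(S,S',W)$, introduce three new vertices $e_g,e'_g,r_g$, and list the two sets
$$S\cup\{e_g,r_g\},\qquad S'\cup\{e'_g,r_g\}.$$
Also list $\{\sigma_1,\dots,\sigma_q\}$ and $\{\sigma'_1,\sigma'_2,\sigma'_3\}$. Call the listed sets $K_1,\dots,K_k$. They cover all vertices.

Define $G_0$ by making each $K_j$ a clique and, for each comparison $g$, joining $e_g$ and $e'_g$ to every vertex of its set $W$.

The graph $G$ has the vertices $(j,v)$ with $v\in K_j$. Two vertices $(j,v)$ and $(j',v')$ are adjacent when $vv'$ is an edge of $G_0$. Thus $G$ is partitioned into $k\ge q$ cliques and has $N=O(q)$ vertices. It can be written down in time $\widetilde O(s)$.

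### 3.2 Recovering a solution

Let $Y\in T(G)$. Write $kY$ as the Gram matrix of vectors $u_{j,v}$. Put $\psi_j=\sum_{v\in K_j}u_{j,v}$, and let $\bar\psi$ be the mean of the $\psi_j$. The vectors of one clique are orthogonal, so $\sum_j\|\psi_j\|^2=k$. Also $\langle J,Y\rangle=k\|\bar\psi\|^2$. Therefore

$$\gamma(Y)=\sum_j\|\psi_j-\bar\psi\|^2\ge0.\tag{5}$$

Fix one copy of each vertex $v$ of $G_0$, and write $u_v$ for its vector.

**Lemma 3.1** (Enforcing comparisons). *Suppose that $\gamma(Y)\le1$, and put $\eta=\sqrt{2\gamma(Y)}$. For every comparison $(S,S',W)$ and every $w\in W$,*
$$\Big|\Big\langle\sum_{v\in S}u_v-\sum_{v\in S'}u_v,\ u_w\Big\rangle\Big|\le10\eta.\tag{6}$$
*Moreover, $\|u_{p_0}\|^2=\tau+O(\eta)$.*

*Proof.* By (5), $\|\psi_j-\psi_{j'}\|\le\eta$ and $\|u_{j,v}\|\le\|\psi_j\|\le2$.

Let $u=u_{j,v}$ and $u'=u_{j',v}$ belong to copies of the same vertex. Each is orthogonal to the vectors of all other vertices of $K_j$ and $K_{j'}$. Hence
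$$\|u-u'\|^2=\langle u-u',\psi_j-\psi_{j'}\rangle,$$
so $\|u-u'\|\le\eta$.

Now let $K_j$ and $K_{j'}$ be the cliques of a comparison $g$. Then
$$\sum_{v\in S}u_{j,v}-\sum_{v\in S'}u_{j',v}=(\psi_j-\psi_{j'})-(u_{j,r_g}-u_{j',r_g})-u_{j,e_g}+u_{j',e'_g}.$$
The two brackets have norm at most $\eta$. The last two vectors are orthogonal to $u_w$. Passing to the fixed copies changes the left side by at most $3\eta$. This gives (6).

For the last claim we may use the copies in the two source cliques, at a cost $O(\eta)$. Summing (6) over $\sigma'_1,\sigma'_2,\sigma'_3$ shows that $u_{\sigma_1}-u_{\sigma_i}$ has inner product $O(\eta)$ with the sum of the second source clique. The same then holds for the sum of the first. Thus $\|u_{\sigma_1}\|^2-\|u_{\sigma_i}\|^2=O(\eta)$. By (5), $\sum_i\|u_{\sigma_i}\|^2=1+O(\eta)$. Averaging over $i$ finishes the proof. □

*Proof of Theorem 1.1(a).* Put $M_{vw}=\langle u_v,u_w\rangle$ for crossing lines, and $y_{\alpha\alpha'}=\langle u_{p_\alpha},u_{p_{\alpha'}}\rangle$. Give each other variable the value of one fixed cell carrying its label. Define $\Pi Y$ by (3). This is linear in $Y$, and each coordinate uses at most four entries.

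The matrix $\tau'X$ is the Gram matrix of the differences $u_{p_{i^+}}-u_{p_{i^-}}$, so $X\succeq0$. Each $\xi_j$ is a positive multiple of an entry of $Y$.

Suppose that $\gamma(Y)\le1$. By (6) for (C2) and (C3),
$$y_{\alpha\alpha'}=\langle u_{\operatorname{row}(\alpha)},u_{p_{\alpha'}}\rangle+O(\eta)=M_{\operatorname{row}(\alpha),\operatorname{col}(\alpha')}+O(\eta).$$
By (6) for (C1) and Lemma 2.2, all additions hold within $O(\eta s\log s)$. Also $y_{00}=\tau+O(\eta)$. Since $1/\tau'=O(s\sqrt{s\log s})$, Lemma 2.1(i) gives
$$\operatorname{res}(\Pi Y)=O(\eta s^{7/2}\log^{3/2}s)=O(\eta s^4).\qquad\square$$

### 3.3 Realizing a solution

We must now show that the graph imposes no unintended restriction, even when $X$ is singular and $Y$ has to be nonnegative.

**Proposition 3.2** (Realization). *Let $x\in\Delta$ and $\nu=2\tau'\operatorname{res}(x)$. There are a unit vector $\psi$ and vectors $u_v$, for $v\in V(G_0)$, such that:*

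*(i) The vectors of each $K_j$ are pairwise orthogonal and sum to $\psi$.*

*(ii) We have $|\langle u_v,u_w\rangle|\le\nu$ on the edges of $G_0$, and $\langle u_v,u_w\rangle\ge0$ for all other pairs.*

*(iii) The inner products used to define $\Pi$ give $x$ through (3).*

*Proof.* Call $u$ an *event* if $\langle\psi,u\rangle=\|u\|^2$. If pairwise orthogonal events have sum $U$, then each of them is orthogonal to $\psi-U$. We first treat the ports, the lines and (C1)–(C3). We then construct the source separately and glue the two parts.

Put $\mu=1/256$, so that $\tau\le\mu/16$. Take orthogonal vectors $\chi_0,\dots,\chi_{64}$ with $\|\chi_0\|^2=1/2$ and $\|\chi_c\|^2=2\mu$ for $c\ge1$. Their sum $\psi$ is a unit vector.

**Step 1: ports.** In a new orthogonal space, choose $x_1,\dots,x_n$ with Gram matrix $\tau'X/4$. Let $\omega_0,\omega_1$ be two further orthonormal vectors, orthogonal to everything so far. Put
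$$u_{p_0}=2\tau\chi_0+\sqrt{\tau-2\tau^2}\,\omega_0,\qquad u_{p_{i^\pm}}=2\tau'\chi_0+\lambda_i\omega_1\pm x_i,$$
where $\lambda_i>0$ and $\lambda_i^2=\tau'-2\tau'^2-\tau'X_{ii}/4\ge\tau'/2$.

These vectors are events, with squared norms $\tau$ and $\tau'$ respectively. We have $|X_{ij}|\le1$ and $\langle u_{p_0},u_{p_{i^\pm}}\rangle=2\tau\tau'$. Consequently, any two ports $p,p'$ satisfy

$$0\le\langle u_p,u_{p'}\rangle\le\|u_p\|^2.\tag{7}$$

Let $y$ be the Gram matrix of the ports, and let $\zeta=\tau'\xi$. Then (3) holds and Lemma 2.1(ii) applies. Fill the array $M$ with the resulting values according to its labels. Its entries lie in $[0,\tau]$, and all equations (4) hold within $\nu$.

**Step 2: lines.** Put $\bar u_v=u_{p_\alpha}$ if $v$ is $\operatorname{row}(\alpha)$ or $\operatorname{col}(\alpha)$, and $\bar u_v=0$ for all other lines.

Consider the $Q$ objects consisting of the lines and the comparisons (C1)–(C3). Each line is compared with at most $26$ others. Using $27$ colours for rows and $27$ others for columns, we can give distinct colours to lines that are compared together. Give all the comparisons one further colour. Write $c(a)\in\{1,\dots,55\}$ for the colour of an object $a$.

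In a new orthogonal space, choose vectors $\varphi_a$ with $\|\varphi_a\|^2=\mu/2$ and

$$\begin{aligned}
\langle\varphi_v,\varphi_w\rangle&=M_{vw}-\langle\bar u_v,\bar u_w\rangle&&\text{for crossing lines }v,w,\\
\langle\varphi_g,\varphi_w\rangle&=-\textstyle\sum_{v\in S'}M_{vw}&&\text{for }g=(S,S',W)\text{ of type (C1) and }w\in W.
\end{aligned}\tag{8}$$

All other pairs are to be orthogonal. The first quantity in (8) is $0$ for two port lines, and is $M_{vw}$ otherwise. The second lies in $[-2\tau,0]$. Since $2\tau Q\le\mu/2$, the prescribed Gram matrix is diagonally dominant, so the vectors exist.

Put
$$z_a=\tfrac12\chi_{c(a)}+\varphi_a,\qquad u_v=z_v+\bar u_v\quad\text{for each line }v.$$
Each $z_a$ is an event of squared norm $\mu$, orthogonal to the ports. Crossing lines satisfy $\langle u_v,u_w\rangle=M_{vw}$. This proves (iii).

**Step 3: comparisons.** For $g$ of type (C1), put
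$$u_{e_g}=z_g+\sum_{v\in S'}u_v,\qquad u_{e'_g}=z_g+\sum_{v\in S}u_v,\qquad U_g=z_g+\sum_{v\in S\cup S'}u_v.$$
For $g$ of type (C2) or (C3), with $S'=\{v\}$, put
$$u_{e_g}=z_g+z_v,\qquad u_{e'_g}=z_g,\qquad U_g=z_g+u_v.$$
In all cases put $u_{r_g}=\psi-U_g$.

Call the $z_a$ and the port vectors *atoms*. By Lemma 2.2(ii), $U_g$ is a sum of at most one port vector and at most four vectors $z_a$, of distinct colours. These atoms are pairwise orthogonal by (8). Each of the two cliques of $g$ divides them among its vertices other than $r_g$. This gives (i) for these cliques.

Let $w\in W$. For type (C1), (8) gives $\langle u_{e_g},u_w\rangle=0$. The product $\langle u_{e'_g},u_w\rangle$ is the error in (4), so its absolute value is at most $\nu$. For (C2), both products vanish because the $z_a$ are orthogonal to the ports. For (C3), they vanish because $z_g$ and $z_{\operatorname{col}(\alpha)}$ are orthogonal to every $z_{\operatorname{row}(\alpha')}$.

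**Step 4: signs.** The only negative products between atoms are among the $\langle z_g,z_w\rangle$ with $g$ of type (C1) and $w\in W$. These are at least $-2\tau$.

All vertex vectors except the $u_{r_g}$ are sums of atoms. Among these vectors, a product involving a port or a line can therefore be negative only on an edge. A product between $u_{e_g}$ or $u_{e'_g}$ and $u_{e_{g'}}$ or $u_{e'_{g'}}$ contains the term $\langle z_g,z_{g'}\rangle\ge\mu/2$ and at most four negative terms. It is at least $\mu/2-8\tau\ge0$.

Next, $u_{r_g}$ has nonnegative product with every atom. For a port this follows from (7). For an atom of $U_g$ the product is zero. For any other $z_a$, at most one atom of $U_g$ has the same colour, so the product is at least $\mu-\mu/2-4\tau\ge0$.

Finally, $\|U_g\|^2=\langle\psi,U_g\rangle\le5\mu$, so $\langle u_{r_g},u_{r_{g'}}\rangle\ge1-15\mu>0$. This proves (ii) within the first part.

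Every vertex vector $u$ of this part also satisfies

$$0\le\langle u,u_{p_0}\rangle\le\langle u,\psi\rangle.\tag{9}$$

Indeed, this holds for atoms by (7). For $u_{r_g}$, the middle term lies in $[0,\tau]$ and the last is at least $1-5\mu$.

**Step 5: the source.** Consider the functions on $\{1,\dots,q\}\times\{1,2,3\}$, with the mean of the product as inner product. In this part $\psi$ is the constant $1$, the vector $u_{\sigma_i}$ is the indicator of row $i$, and $u_{\sigma'_j}$ is the indicator of column $j$. The two source cliques satisfy (i).

For $g=(\{\sigma_1\},\{\sigma_i\},\{\sigma'_j\})$, let the function $F_g$ vanish on rows $1$ and $i$. On the other rows, let it equal $-1/(q-2)$ in column $j$ and $1/2$ in the other two columns. Then
$$\langle\psi,F_g\rangle=\frac{q-3}{3q}>\frac{(q-2)/2+1/(q-2)}{3q}=\|F_g\|^2.$$
Adding to $F_g$ a suitable vector in a new orthogonal direction therefore gives an event $z_g$. It is orthogonal to $u_{\sigma_1}$ and $u_{\sigma_i}$.

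Define $u_{e_g},u_{e'_g},u_{r_g}$ by the formulas for type (C1). Then (i) holds. Since $\langle z_g,u_{\sigma'_j}\rangle=-1/(3q)$, both $u_{e_g}$ and $u_{e'_g}$ are orthogonal to $u_{\sigma'_j}$.

The function parts of these three vectors have nonnegative row and column sums. Their products with the source vertices are therefore nonnegative. Their products with each other are $0$ or $\|z_g\|^2$. For vectors of two different comparisons, only the function parts contribute. These take values in $[-1/(q-2),2]$, and both equal $1/2$ on at least $q-3$ common points. Their inner product is at least
$$\frac{q-3}{12q}-\frac2{q-2}>0.$$
Thus (ii) holds in the source part. So does (9), because $\psi-u_{\sigma_1}=\sum_{i\ge2}u_{\sigma_i}$.

**Step 6: gluing.** In both parts, $u_{p_0}$ and $\psi-u_{p_0}$ are orthogonal, with squared norms $\tau$ and $1-\tau$. Identify the two planes that they span, and make the orthogonal complements of these planes orthogonal to each other. For vertex vectors $u,u'$ from different parts,
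$$\langle u,u'\rangle=\frac{\langle u,u_{p_0}\rangle\langle u',u_{p_0}\rangle}{\tau}+\frac{\langle u,\psi-u_{p_0}\rangle\langle u',\psi-u_{p_0}\rangle}{1-\tau}\ge0$$
by (9). Every edge of $G_0$ lies within one part, so the proof is complete. □

*Proof of Theorem 1.1(b).* Assign $u_v$ to every copy of $v$, and let $kY_0$ be the resulting Gram matrix. By Proposition 3.2(i), $\operatorname{tr}Y_0=1$ and $\langle J,Y_0\rangle=k$.

Apply Lemma 1.2, with $E$ the restriction of $Y_0$ to the edges and $\lambda=N\nu/k$. We obtain $Y\in T'(G)$ with
$$\gamma(Y)\le N\|Y-Y_0\|\le4N^3\nu/k=O(q^2\tau')\operatorname{res}(x).$$
Here $q^2\tau'\le q/(8s)=O(1)$. If $x$ solves (2), then $Y=Y_0$ and $\Pi Y=x$. □

## 4 Complexity of the theta problem

### 4.1 Equivalence of running times

Consider minimizing a nonzero integer linear form $f_0$ over a feasible system (2). Include the coefficients of $f_0$ in $s$, and let $H_0$ be their largest absolute value. An *$\varepsilon$-solution* is a point $x\in\mathcal S_n^+\times\mathbb R_+^\ell$ with
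$$\operatorname{res}(x)\le\varepsilon,\qquad f_0(x)\le\mathrm{opt}+\varepsilon H_0.$$
To solve a theta problem *to accuracy $\varepsilon$* is to find a feasible matrix with value within $\varepsilon$ of the optimum. Throughout, $0<\varepsilon<1/2$.

**Theorem 4.1** (Equal exponents). *For each $a\ge2$, the following are equivalent.*

*(i) The problem $\vartheta$ on $N$ vertices can be solved to accuracy $\varepsilon$ in time $\widetilde O(N^a)$.*

*(ii) For programs of size $s$ as above, with $\ell=0$, an $\varepsilon$-solution can be found in time $\widetilde O(s^{a/2})$.*

*The equivalence also holds with $\vartheta'$ in (i) and arbitrary $\ell$ in (ii).*

*Proof.* Assume (i). On $\Delta$ we have $|f_0|\le nH_0$. For a dyadic number $\theta\in[-n,n]$, use the variable $x'=x/2$ and enlarge its matrix by two rows and columns, with diagonal entries $w_1,w_2$. Impose the normalization on the enlarged variable, together with
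$$f_i(2x')=0\quad(1\le i\le m),\qquad f_0(2x')+4nH_0w_1=\theta H_0.$$
Since $w_1$ can take any value in $[0,1/2]$, this system is feasible exactly when $\mathrm{opt}\le\theta H_0$. If $\theta$ has $O(\log(s/\varepsilon))$ digits, clearing denominators gives a system of size $O(s\log(s/\varepsilon))$.

Apply Theorem 1.1, and solve the theta problem to accuracy $\gamma_0=(\varepsilon/s)^c$, for a sufficiently large constant $c$. If the answer has $\gamma(Y)>\gamma_0$, part (b) shows that $\mathrm{opt}>\theta H_0$. Otherwise part (a) gives a point of the cone with $\operatorname{res}(x)\le\varepsilon$ and $f_0(x)\le(\theta+\varepsilon/2)H_0$. Bisection on $\theta$, down to an interval of length $\varepsilon/2$, proves (ii). The argument for $\vartheta'$ is the same.

Conversely, (1) is a program of size $O(N^2)$ with $\ell=0$. For $\vartheta'$, use $X=Y/N$, the equation $N\operatorname{tr}X=1$, one variable $\xi_{vw}=X_{vw}$ for each nonedge, and one more slack for the normalization. The size is again $O(N^2)$. Compute an $\varepsilon/(2N)^c$-solution and undo the scaling. Then apply Lemma 1.2, with $E$ consisting of the entries on edges and, for $\vartheta'$, the negative entries. □

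**Corollary 4.2** (Sparse linear problems). *Let $a\ge2$, and consider integer data with $z$ nonzero entries, bounded by a fixed polynomial in $z$.*

*(i) An $\widetilde O(N^a)$ algorithm for $\vartheta$ solves nonsingular systems $Bx=b$ with polynomially bounded condition number, to relative error $\varepsilon$, in time $\widetilde O(z^{a/2})$.*

*(ii) An $\widetilde O(N^a)$ algorithm for $\vartheta'$ solves feasible standard-form linear programs with polynomially bounded feasible set, to error $\varepsilon$ in the equations and the objective, in time $\widetilde O(z^{a/2})$.*

*Proof.* In (i), the solution satisfies $\|x\|_\infty\le R$ for an integer $R$ polynomial in $z$. Put $r=\lceil\sqrt z\rceil$. Store $x/(2r^2R)$ in the upper right $r\times r$ block of a symmetric matrix of order $2r$. With diagonal entries $1/(2r)$ and zeros elsewhere, this matrix has trace one and is diagonally dominant. Writing $Bx=b$ as equations on that block gives a feasible system (2), with $\ell=0$ and size $\widetilde O(z)$.

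In (ii), scale the variables, use them as $\xi$, and let a matrix of order one be the slack in the normalization. In both cases, apply Theorem 4.1 with accuracy $\varepsilon$ divided by a polynomial in $z$. □

For the systems in (i), conjugate gradients needs $O(z^2)$ exact operations, and the bit-complexity bounds of [PV21] and [Nie22] have exponents above two. We know of no subquadratic algorithm. By Corollary 4.2, one would follow from any method for (1) that uses $\widetilde O(N^{1-\delta})$ iterations of cost $O(N^3)$ on all graphs, for some $\delta>0$.

### 4.2 Limits of the encoding

**Proposition 4.3** (Number of vertices). *There are feasible systems (2), with $\ell=0$ and arbitrarily large size $s$, that have the following property. Suppose that the solution set is obtained from the optimal set of $\vartheta(G)$ or $\vartheta'(G)$ by a formula*
$$X_{ij}=\lambda\,(Y_{i^+j^+}-Y_{i^+j^-}-Y_{i^-j^+}+Y_{i^-j^-}),$$
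*with $2n$ marked vertices $i^\pm$ and a constant $\lambda$. Then $G$ has $\Omega(\sqrt{s\log s})$ vertices.*

*Proof.* Let $4$ divide $n$. Choose a perfect matching of the positions above the diagonal of $X$. Require matched entries to be equal, and $\operatorname{tr}X=1$. The size is $\Theta(n^2)$.

The positive definite matrix $I/n$ is a solution. Hence the solution set determines the affine space of the equations, and so the matching. This gives $2^{\Omega(n^2\log n)}$ distinct solution sets.

The constant $\lambda$ is determined by the trace. Graphs with at most $N$ vertices therefore give at most $2N\,2^{N^2/2}N^{2n}$ sets. Comparing the counts proves the claim. □

**Remark 4.4** (Why inequalities need $\vartheta'$). Suppose that a simplex with $\ell$ vertices is a linear image of a face of $T(G)$. A chain of $\ell$ nonempty faces of the simplex pulls back to a strictly increasing chain of faces of $T(G)$. The maximal rank strictly increases along such a chain, so $N\ge\ell$. This is a standard obstruction to small semidefinite lifts; see [GPT13] for background. Thus Theorem 1.1 cannot represent all systems (2) by $T(G)$ alone.

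## 5 The boundary point method

### 5.1 The iteration

Write (1) as the minimization of $\langle C,X\rangle$ subject to $\mathcal AX=b$ and $X\succeq0$. Here $\mathcal AX$ lists the trace and the entries on edges. We take $b=(1,0,\dots,0)$ and $C=-J/\|J\|$, so that both have norm one, as in [MPRW09].

Algorithm 5.1 of [MPRW09] computes

$$\begin{aligned}
\mathcal{AA}^*y_{p+1}&=\mathcal A(C-Z_p)+(b-\mathcal AX_p)/t_p,\\
X_{p+1}-t_pZ_{p+1}&=X_p+t_p(\mathcal A^*y_{p+1}-C),
\end{aligned}\tag{10}$$

with $X_{p+1},Z_{p+1}\succeq0$ and $\langle X_{p+1},Z_{p+1}\rangle=0$. Its stopping test uses
$$\delta_p=\tfrac12\max\{\|\mathcal AX_p-b\|,\ \|C-Z_p-\mathcal A^*y_p\|\}.$$
The update rule of that paper never increases $t$, and its recommended initial values are at most $10$.

The iteration is an alternating direction method, and converges for fixed $t$ [WGY10]. Convergence is eventually linear if the limit is strictly complementary [KJY26]. Slow regions of such methods on conic programs are studied in [KY26]. We use the usual Fejér inequality for Douglas–Rachford splitting [LM79], with a reference point that is only nearly optimal.

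**Lemma 5.1** (Slow escape). *Let $\bar X$ be primal feasible, let $\bar Z=C-\mathcal A^*\bar y\succeq0$, and let $(t_p)$ be positive and nonincreasing. Then*
$$\|X_p-\bar X\|^2\le\|X_0-\bar X\|^2+t_0^2\|Z_0-\bar Z\|^2+2pt_0\langle\bar X,\bar Z\rangle.$$

*Proof.* Fix $p$, and put $t=t_p$, $\tilde Z=C-\mathcal A^*y_{p+1}$ and $\tilde X=X_p+t(Z_p-\tilde Z)$. By (10), $\mathcal A\tilde X=b$.

Put $U=X_p-\bar X$ and $V=t(Z_p-\bar Z)$. Define $\tilde U,\tilde V$ in the same way from $(\tilde X,\tilde Z)$, and $U^+,V^+$ from $(X_{p+1},Z_{p+1})$. Then
$$\langle\tilde U,\tilde V\rangle=0,\qquad\tilde U+\tilde V=U+V,\qquad2(U^+-V^+)=(U-V)+(\tilde U-\tilde V).$$
Consequently,
$$\|U^+-V^+\|^2\le\tfrac12\|U-V\|^2+\tfrac12\|U+V\|^2=\|U\|^2+\|V\|^2.$$
Semidefiniteness and complementarity give $\langle U^+,V^+\rangle\le t\langle\bar X,\bar Z\rangle$. Since $t_{p+1}\le t_p$, the quantity $\|X_p-\bar X\|^2+t_p^2\|Z_p-\bar Z\|^2$ increases by at most $2t_0\langle\bar X,\bar Z\rangle$ in each step. □

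### 5.2 Graphs of Sanchis type

We call a graph *of Sanchis type* if, for some $k$, it has a partition into $k$ cliques and a stable set of size $k$. Up to complementation, this is the structure planted by the generator in [SJ96].

**Theorem 5.2** (Slow convergence). *There is a constant $c>0$ with the following property. For every large $d$, there are a graph of Sanchis type on $\hat N=O(d^2\log d)$ vertices and a number $0<\gamma=O(2^{-2^d})$ such that:*

*(i) Problem (1) has a unique solution $Y^*$, and $Y^*$ has rank one.*

*(ii) If $X_0=Z_0=0$ and $10\ge t_0\ge t_1\ge\dots>0$, then*
$$\|X_p-Y^*\|\ge\tfrac14\quad\text{and}\quad\delta_p\ge c\gamma/\hat N^3\qquad\text{for }1\le p\le1/\gamma.$$

*In particular, along a sequence of tolerances $\varepsilon\to0$, these runs need more than $\varepsilon^{-1}(\log\log\varepsilon^{-1})^{-7}$ iterations to reach $\delta_p<\varepsilon$ on the corresponding graphs.*

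*Proof.* **A nearly feasible system.** We use the repeated squaring of Khachiyan's example; see [Ram97]. Let $n=d+2$, index $X$ by $0,\dots,d+1$, and impose
$$\operatorname{tr}X=1,\quad nX_{00}=1,\quad2nX_{01}=1,\quad X_{0,i+1}=X_{ii}\ \ (1\le i<d),\quad X_{dd}=0.$$
The size is $O(d^2)$. The system is infeasible, since $X_{dd}=0$ successively forces $X_{0d}=\dots=X_{01}=0$.

Put $v_0=1$ and $v_i=2^{-2^{i-1}}$ for $1\le i\le d$. The matrix $vv^\top/n$, with the remaining trace placed in the last diagonal entry, has residual at most $2^{-2^d}$. Theorem 1.1 gives a graph $G$ on $N=O(d\sqrt{\log d})$ vertices, partitioned into $k$ cliques, with
$$0<\gamma:=k-\vartheta(G)=O(2^{-2^d}).$$
We may assume $\gamma\le1$.

**The graph.** Take $G$, a stable set $R$ of size $k$, and a clique that brings the number of vertices to $\hat N=2000N^2$. Join the three parts completely. The resulting graph $\hat G$ is of Sanchis type. Put $Y^*=\mathbf 1_R\mathbf 1_R^\top/k$.

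Each $Y\in T(\hat G)$ is block diagonal. Its block on $R$ contributes $k\langle Y^*,Y\rangle$ to the objective. The other blocks have total trace at most $1-\langle Y^*,Y\rangle$, and contribute at most $k-\gamma$ per unit of trace. Hence

$$k-\langle J,Y\rangle\ge\gamma\,(1-\langle Y^*,Y\rangle)\ge\tfrac\gamma2\|Y-Y^*\|^2.\tag{11}$$

This proves (i).

**The distance.** Let $\bar X$ be an optimal matrix for $G$, extended by zeros. Let $B$ be block diagonal, with an all-ones block on each of the $k$ cliques of $G$. Put
$$\bar Z=\hat N^{-1}\operatorname{Diag}\big(kB-J,\ kI-J,\ (k-1)I\big).$$
This matrix is positive semidefinite by the Cauchy–Schwarz inequality. The matrix $\hat N\bar Z+J$ has diagonal $k$ and vanishes on nonedges. Thus $\bar Z$ is dual feasible, and $\langle\bar X,\bar Z\rangle=\gamma/\hat N$.

The matrix $\bar Z$ has at most $2002N^2$ nonzero entries, each of absolute value at most $N/\hat N$. Hence $\|\bar Z\|^2\le10^{-3}$. For $p\le1/\gamma$, Lemma 5.1 gives $\|X_p-\bar X\|^2\le\|\bar X\|^2+1/5$. Since $\langle\bar X,Y^*\rangle=0$, $\|Y^*\|=1$ and $\|\bar X\|\le1$,
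$$\|X_p-Y^*\|\ge\sqrt{\|\bar X\|^2+1}-\sqrt{\|\bar X\|^2+1/5}\ge\sqrt2-\sqrt{6/5}>\tfrac14.$$

**The residual.** Write $\delta=\delta_p$. We may assume $\hat N^2\delta\le1/100$, since otherwise the claim holds. Lemma 1.2, with $\lambda=3\delta$, gives $X'\in T(\hat G)$ with $\|X'-X_p\|\le12\hat N\delta$. By complementarity,
$$\langle Z_p,X'\rangle\le12\hat N\delta\operatorname{tr}Z_p.$$
For every $Y\in T(\hat G)$, the bound on the dual residual gives
$$|\langle Z_p-C,\ Y-X'\rangle|\le4\delta.$$

Taking $Y=I/\hat N$ yields $\operatorname{tr}Z_p/\hat N\le12\hat N\delta\operatorname{tr}Z_p+1+4\delta$, so $\operatorname{tr}Z_p=O(\hat N)$. Taking $Y=Y^*$ then yields
$$k-\langle J,X'\rangle\le\hat N\big(\langle Z_p,X'\rangle+4\delta\big)=O(\hat N^3\delta).$$
But $\|X'-Y^*\|\ge1/8$, so (11) bounds the left side below by $\gamma/128$. This proves (ii).

Finally, take $\varepsilon=c\gamma/\hat N^3$. For large $d$ we have $\log\log\varepsilon^{-1}\ge d$ and $\hat N^3/c\le d^7$, which gives the last statement. □

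### 5.3 Conclusions and perspectives

A diagonal matrix $\mathcal{AA}^*$ makes each iteration on the theta problem cheap, but it does not lower the worst-case exponent at high accuracy. Any improvement of that exponent applies to all normalized SDPs of the same size.

The statements of Section 4.1 are reductions, not unconditional lower bounds on running time. The constants are large and the loss of accuracy is polynomial, so the results leave room for faster methods at low accuracy or on random graphs. Theorem 5.2 is unconditional. It shows that the structure noticed in [MPRW09] allows extreme slowness, but it does not analyse the particular DIMACS instances tested there.
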